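# Online Knapsack with Frequency Predictions and Indivisible Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A frequency prediction gives an online knapsack algorithm a lower and an upper bound on the total size of the items of each value. Im, Kumar, Montazer Qaem, and Purohit showed how to come within $\theta(|V|+1)\epsilon$ of the optimal competitive ratio for any such prediction. Here $V$ is the set of values, $\theta$ is the ratio of the largest value to the smallest, and $\epsilon$ bounds the item sizes. We determine the correct order of this loss. Given $\epsilon$, a deterministic algorithm loses at most $\epsilon\min\{|V|,1+\ln\theta\}$, and a randomized algorithm loses at most $\epsilon$. Our lower bounds match these algorithms, including the leading constants. If $\epsilon$ is not given, the loss is $\Theta(\min\{1,\theta\epsilon\})$, with or without randomization.

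## 1 Introduction

Forecasts can make online decisions much better than worst-case analysis suggests, even when they only confine future demand to a range. For the online knapsack problem, Im, Kumar, Montazer Qaem, and Purohit [11] found the best competitive ratio that any given forecast of this kind allows when items can be split.

Real requests often cannot be split, and the guarantee of [11] then carries an error term. The term vanishes as items shrink, but it can be large for very small items. The experiments in [11] use the values $1,\dots,100$ and items of size $10^{-4}$, where the error term is $1.01$ and the guarantee is empty. This paper asks how much indivisibility really costs. For those parameters our deterministic loss is below $0.00052$.

**Knapsack Problem and the Prediction Model.** Items arrive one at a time at a knapsack of capacity 1, and each must be accepted whole or rejected on arrival. An item has a *size* $s\in(0,1]$, a *value* $v$ from a known set $V=\{v_1<\dots<v_m\}$ of positive numbers, and a *profit* $sv$. Items of value $v_j$ form *class* $j$. A prediction $P$ consists of bounds $0\le\ell_j\le u_j\le\infty$ with $\ell_j$ finite. An instance *respects* $P$ if the total size of each class $j$ lies in $[\ell_j,u_j]$.

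An algorithm has *competitive ratio* $c\in[0,1]$ if its expected profit is at least $c\cdot\mathrm{OPT}$ on every instance respecting $P$, where OPT is the best profit of a feasible set of whole items. A randomized algorithm faces an oblivious adversary and must obey the capacity in every outcome. Following [11], we call this problem KNAPSACK-FP.

Let $\alpha^*$ be the optimal ratio for $P$ when items can be split. No algorithm for indivisible items does better (Lemma 3). We write
$$\theta=\frac{v_m}{v_1},\qquad H=1+\sum_{j<m}\Big(1-\frac{v_j}{v_{j+1}}\Big)\le\min\{|V|,\,1+\ln\theta\}.$$
The main theorem of [11] gives the ratio $\alpha^*-\theta(|V|+1)\epsilon$ when all sizes are at most $\epsilon$.

### 1.1 Our Results and Techniques

We replace the coefficient $\theta(|V|+1)$ by $H$ for deterministic algorithms and by $1$ for randomized ones.

**Theorem 1.** *For KNAPSACK-FP with any prediction and a given bound $\epsilon\in(0,1]$ on the item sizes, there are the following polynomial-time algorithms.*

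1. *If $\epsilon<1$, a deterministic algorithm with competitive ratio*
$$\max\Big\{1-\epsilon H,\ (1-\epsilon)\,\theta^{-\epsilon/(1-\epsilon)}\Big\}\cdot\alpha^*\ \ge\ \alpha^*-\epsilon H .$$
2. *A randomized algorithm with competitive ratio $\max\{1-\epsilon,\frac12\}\cdot\alpha^*\ge\alpha^*-\epsilon$.*

These factors are sharp in the worst case over predictions (Theorems 11 and 14).

- For every $V$, the factor $1-\epsilon H$ is exactly optimal when $1/\epsilon$ is a large enough integer. For every $V$ and $\epsilon$, no deterministic factor exceeds $1/(1+\epsilon H)$.
- For every $\theta$ and integer $1/\epsilon\ge2$, no deterministic factor valid for all $V$ exceeds $\theta^{-\epsilon/(1-\epsilon)}$. So the second term is optimal up to the factor $1-\epsilon$, however large $\theta$ is.
- No randomized factor valid for all $V$ exceeds $1/(1+\epsilon)$. For $\epsilon>1/2$, the factor $1/2$ is exactly optimal.

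The SENTINEL algorithm of [11] limits the total *size* accepted from the lowest $j$ classes, for each $j$. Rounding these limits loses profit, and one lost item can be worth $\theta\epsilon$ times a knapsack full of the cheapest items. Our algorithm, QUOTA, sets a target for the *profit* from the lowest $j$ classes and lets the last item overshoot it. Rounding then costs only capacity. Since an overshoot counts toward all higher targets, the overshoots together use at most $\epsilon H$ capacity. A potential function gives the second term, which stays informative when $\epsilon H\ge1$.

The randomized bound comes from an online rounding lemma that applies to every fractional knapsack algorithm and does not look at values.

**Extensions.** Theorem 1 uses the bound $\epsilon$, whereas SENTINEL does not. We also improve the theorem of [11] with no extra information.

**Theorem 2.** *For any prediction there is a deterministic algorithm that is given no size bound and earns at least $(1-2\theta s_{\max})\,\alpha^*\cdot\mathrm{OPT}$ on every instance respecting the prediction, where $s_{\max}$ is the largest item size in the instance.*

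The remaining factor $\theta$ is unavoidable, even with randomization, for any algorithm whose ratio tends to $\alpha^*$ as items shrink (Theorem 12). The worst-case additive loss is therefore as follows. The second row concerns such algorithms and $\theta\ge4$.

| | Deterministic | Randomized |
|---|---|---|
| Size bound given | $\Theta(\min\{1,\epsilon H\})$ | $\Theta(\epsilon)$ |
| Size bound not given | $\Theta(\min\{1,\epsilon\theta\})$ | $\Theta(\min\{1,\epsilon\theta\})$ |

### 1.2 Other Related Work

Without predictions, the optimal fractional ratio is $1/H$ for a finite set of values [3] and $1/(1+\ln\theta)$ for an interval [15]. In revenue management, Lan, Gao, Ball, and Karaesmen [13] obtained optimal nested booking limits from lower and upper demand bounds. The formula for $\alpha^*$ and the hard instances behind it are due to [13] and [11]. Accepting only what the target ratio requires is the threat-based principle of El-Yaniv et al. [7].

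Several papers round fractional policies. For requests of equal size, Balseiro, Kroer, and Kumar [4] lose $O(|V|\epsilon)$. Randomized booking rules for equal sizes appear in [13, 1], and [1] also finds optimal deterministic rules without predictions. For unequal sizes, the closest result is the conversion of Daneshvaramoli et al. [6]. It groups values by powers of $1+\delta$ and sets aside room for one item per group, so its relative loss is of order $\sqrt{\epsilon\ln\theta}$ for small $\epsilon$ and the best $\delta$. Independent randomized rounding, as used for AdWords in [5], loses $O(\sqrt{\epsilon\log(1/\epsilon)})$. Our losses are linear in $\epsilon$ for arbitrary unequal sizes. Trade-offs between consistency and robustness [4, 8] are a separate question from the one studied here.

Our randomized rounding decides from the distribution of the current load, an idea from work on prophet inequalities [2, 12]. Its analysis uses Graham's list-scheduling argument [9] and the first-fit rule from bin packing. The optimal randomized ratio for a single value and arbitrary sizes was known to be $1/2$; see [10]. The geometric sequences in our lower bounds resemble those used for $k$-search [14].

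## 2 Preliminaries

Scale the values so that $v_1=1$ and $v_m=\theta$, and let $x^+=\max\{x,0\}$. For a vector $S$ of class totals, the fractional optimum is
$$F(S)=\max\Big\{\sum_jv_jz_j:\ 0\le z_j\le S_j,\ \sum_jz_j\le1\Big\}.$$
Always $\mathrm{OPT}\le F(S)$. If all sizes are at most $\eta$, then $\mathrm{OPT}\ge(1-\eta)F(S)$. Indeed, the greedy fractional solution splits at most one item, and that item has the lowest value in a full knapsack.

**Size in Terms of Profit.** Put $w_j=1/v_j-1/v_{j+1}$ for $j<m$, and $w_m=1/\theta$. These weights are positive and satisfy $\sum_{j\ge i}w_j=1/v_i$ and $\sum_jw_jv_j=H$. In particular, $\sum_jw_j=1$. If a collection of whole or fractional items has profit $A_j$ in classes $1,\dots,j$, then exchanging the order of summation gives
$$\text{total size}=\sum_jw_jA_j.\tag{1}$$

**The Benchmark.** Define
$$O_j=F(u_1,\dots,u_j,\ell_{j+1},\dots,\ell_m),\qquad L_j=\sum_{i>j}v_i\ell_i,$$
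$$\alpha^*=\max\Big\{\alpha\in[0,1]:\ \sum_jw_j(\alpha O_j-L_j)^+\le1\Big\}.\tag{2}$$
A fractional algorithm attains this ratio (Section 4). The converse is known, and Appendix A proves it in our notation.

**Lemma 3** ([13, 11])**.** *For any size bound $\epsilon>0$, no algorithm, even a randomized or fractional one, has competitive ratio above $\alpha^*$.*

Thus Theorems 1 and 2 remain true if $\alpha^*$ is read as the best ratio for indivisible items.

## 3 The QUOTA Algorithm

Fix a prediction and $\epsilon<1$. The classes above $j$ are certain to offer profit $L_j$, while the optimum may reach $O_j$ without their offering more. This determines how much profit we should collect from the lowest $j$ classes.

**Step 1.** Compute $\alpha^*$ from (2). The sum in (2) is nondecreasing and piecewise linear in $\alpha$, with at most $m$ breakpoints.

**Step 2.** Define the *quotas* $Q_j=(\alpha^*O_j-L_j)^++\Delta$, where $\Delta\ge0$ is chosen so that $\sum_jw_jQ_j=1$. Since $O_j$ is nondecreasing and $L_j$ is nonincreasing in $j$,
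$$0\le Q_1\le\dots\le Q_m,\qquad \sum_jw_jQ_j=1,\qquad Q_j+L_j\ge\alpha^*O_j.\tag{3}$$

**Step 3.** Set $\rho=\max\{1-\epsilon H,\ (1-\epsilon)\theta^{-\epsilon/(1-\epsilon)}\}$.

**Step 4.** Let $A_j$ be the profit accepted so far from classes $1,\dots,j$. Accept an arriving item of class $i$ exactly when $A_j<\rho Q_j$ for all $j\ge i$.

A segment tree storing $\rho Q_j-A_j$ implements Step 4 in $O(\log|V|)$ time per item. The rule never checks the remaining capacity, so we must prove that the accepted items fit.

### 3.1 Analysis

We start with the profit. The following claim adapts the argument of [11, Section 3.1] to quotas. We will use it for all three of our algorithms.

**Claim 4.** *Let $c\in[0,1]$. Consider a selection of whole or fractional items, with cumulative profits $A_j$, from an instance respecting $P$. Suppose that whenever an item of class $i$ is not fully selected, some $j\ge i$ has $A_j\ge cQ_j$. Then $A_m\ge c\,\alpha^*\cdot\mathrm{OPT}$.*

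*Proof.* This is clear if everything is selected. Otherwise let $j$ be the largest index with $A_j\ge cQ_j$. All items of classes above $j$ are fully selected. Let $S$ be the vector of class totals, and put $E=\sum_{i>j}v_i(S_i-\ell_i)\ge0$. Lowering $S_i$ to $\ell_i$ for all $i>j$ reduces $F$ by at most $E$, so $\mathrm{OPT}\le O_j+E$. By (3),
$$A_m\ge cQ_j+L_j+E\ge c\,\alpha^*O_j+E\ge c\,\alpha^*\cdot\mathrm{OPT}.\qquad\square$$

The $A_j$ never decrease, so the output of QUOTA satisfies the hypothesis with $c=\rho$. We turn to its total size, which we denote by $\sigma$.

**Claim 5.** *At the end of the run, $A_j-\rho Q_j$ is at most the largest profit of an accepted item in classes $1,\dots,j$, taken to be zero if there is none.*

*Proof.* If there is no such item, then $A_j=0$. Otherwise $A_j<\rho Q_j$ held just before the last such item was accepted. $\square$

**Claim 6.** $\sigma\le\rho+\epsilon H$.

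*Proof.* Claim 5 gives $A_j\le\rho Q_j+\epsilon v_j$. Multiply by $w_j$, sum over $j$, and apply (1) and (3). $\square$

Claim 6 charges a full overshoot at every class, which is wasteful when there are more widely spaced classes than large items that fit. The next inequality handles that case.

**Lemma 7.** *Consider items $t=1,\dots,n$ with sizes $0<s_t\le\epsilon$ and profits $s_t\le p_t\le\epsilon\theta$. Let $\pi_0=0$, $\pi_t=\max\{p_1,\dots,p_t\}$, and $r_t=\pi_{t-1}/\pi_t$. Then for every $a\ge0$,*
$$e^a\sum_ts_tr_t\ \ge\ (1+a)\Big(\sum_ts_t-\epsilon\Big)-\epsilon\ln\theta .$$

*Proof.* Define the increasing function
$$\Phi(x)=(1+a)\min\{x,\epsilon\}+\epsilon\ln\max\{1,x/\epsilon\},$$
and let $\kappa_t=1+a-e^ar_t$. We show that
$$\Phi(\pi_t)-\Phi(\pi_{t-1})\ge s_t\kappa_t.\tag{4}$$
Summing (4) proves the lemma, because $\Phi(0)=0$ and $\Phi(\pi_n)\le\Phi(\epsilon\theta)=(1+a)\epsilon+\epsilon\ln\theta$.

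We may assume $\kappa_t>0$. Since $e^a\ge1+a$, this forces $r_t<1$, so $\pi_t=p_t\ge s_t$. We will use
$$\ln y+e^a/y\ge1+a\qquad(y>0),\tag{5}$$
which holds because the left side is minimized at $y=e^a$.

*Case 1: $\pi_t\le\epsilon$.* The left side of (4) equals $(1+a)(1-r_t)\pi_t\ge\kappa_t\pi_t\ge\kappa_ts_t$.

*Case 2: $\pi_{t-1}\ge\epsilon$.* The left side equals $\epsilon\ln(1/r_t)$. By (5) with $y=1/r_t$, this is at least $\epsilon\kappa_t\ge s_t\kappa_t$.

*Case 3: $\pi_{t-1}=\mu\epsilon$ and $\pi_t=y\epsilon$ with $0\le\mu<1<y$.* Here $r_t=\mu/y$, and
$$\Phi(\pi_t)-\Phi(\pi_{t-1})-\epsilon\kappa_t=\epsilon\Big[(1-\mu)\ln y+\mu\big(\ln y+e^a/y-1-a\big)\Big].$$
This is nonnegative by (5), and $\epsilon\kappa_t\ge s_t\kappa_t$. $\square$

**Claim 8.** *If $\rho=(1-\epsilon)\theta^{-\epsilon/(1-\epsilon)}$, then $\sigma\le1$.*

*Proof.* List the accepted items in nondecreasing order of value, and use the notation of Lemma 7. Trim item $t$ to the fraction $r_t$ of its size. Its profit becomes
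$$p_tr_t=p_t-(\pi_t-\pi_{t-1}),$$
as one checks in the two cases $\pi_t=\pi_{t-1}$ and $\pi_t=p_t$.

Classes $1,\dots,j$ form a prefix of the list. By telescoping, their trimmed profit is $A_j$ minus their largest single profit, which is at most $\rho Q_j$ by Claim 5. Applying (1) to the trimmed items gives $\sum_ts_tr_t\le\rho$.

Take $a=\epsilon\ln\theta/(1-\epsilon)$, so that $e^a\rho=1-\epsilon$. Lemma 7 yields
$$1-\epsilon\ \ge\ (1+a)(\sigma-\epsilon)-a(1-\epsilon)\ =\ 1-\epsilon+(1+a)(\sigma-1).$$
Hence $\sigma\le1$. $\square$

Whichever term attains the maximum in Step 3, Claim 6 or Claim 8 shows that the output is feasible. Together with Claim 4, this proves the first part of Theorem 1.

**Theorem 9.** *If all sizes are at most $\epsilon$, then QUOTA never exceeds the capacity, and it earns at least $\rho\,\alpha^*\cdot\mathrm{OPT}$ on every instance respecting the prediction.*

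#### 3.1.1 Optimality of Competitive Ratio

Two of our lower bounds use a sequence that barely overflows the knapsack. A fractional algorithm can shave a little off every item, but a deterministic integral algorithm must drop a whole one.

Suppose that $\ell_j=0$ for all $j$ and $\sum_ju_j=1+\eta$. Then $O_j\le\sum_{i\le j}v_iu_i$, so (1) gives $\sum_jw_jO_j\le1+\eta$. Therefore
$$\alpha^*\ge1/(1+\eta).\tag{6}$$

**Lemma 10.** *Let $k=\lceil1/\epsilon\rceil$, let $x_1,\dots,x_k\in V$, and put $X_t=x_1+\dots+x_t$ and $X_0=0$. For every $\eta\in(0,\epsilon]$ there is a prediction with $\alpha^*\ge1/(1+\eta)$ on which every deterministic algorithm has ratio at most $\max_tX_{t-1}/X_t+k\eta$.*

*Proof.* Take an item of value 1 and size $\eta$, followed by $k$ items of size $1/k$ and values $x_1,\dots,x_k$. Let $\ell_j=0$, and let $u_j$ be the total size of class $j$ in this sequence. Every prefix respects the prediction, and (6) applies.

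The algorithm must reject some item, and we stop at its first rejection. If that is the initial item, its ratio is zero. If it is the $t$th item of size $1/k$, then its profit is $\eta+X_{t-1}/k$, while $\mathrm{OPT}\ge X_t/k\ge1/k$. $\square$

**Theorem 11.** *Let $0<\epsilon<1$, and consider deterministic algorithms that are given $\epsilon$.*

1. *For every $V$ there are predictions with $\alpha^*$ arbitrarily close to 1 on which no ratio above $1/(1+\epsilon H)$ is possible.*
2. *If $1/\epsilon$ is an integer and $\theta>1$, there is a set $V$ with $v_m/v_1=\theta$, and there are predictions with $\alpha^*$ arbitrarily close to 1, on which no ratio above $\theta^{-\epsilon/(1-\epsilon)}$ is possible.*
3. *If $1/\epsilon$ is an integer and $\epsilon H\le1-v_j/v_{j+1}$ for all $j<m$, then no ratio above $(1-\epsilon H)\alpha^*$ is possible on the prediction $\ell\equiv0$, $u\equiv\infty$.*

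*Proof.* Let $k=\lceil1/\epsilon\rceil\ge2$.

*Part 1.* Put $K=1+(k-1)/H$. Build a list as follows: for $j=1,\dots,m$ in turn, append copies of $v_j$ as long as the sum of the list stays at most $Kv_j$. The sum $T_j$ after stage $j$ exceeds $(K-1)v_j$. By (1) applied to items of size one, the length of the list is $\sum_jw_jT_j>(K-1)H=k-1$.

Let $x_1,\dots,x_k$ be the first $k$ entries. Since $X_t\le Kx_t$ and $k-1<1/\epsilon$,
$$\frac{X_{t-1}}{X_t}\le1-\frac1K=\frac{k-1}{k-1+H}<\frac1{1+\epsilon H}.$$
Apply Lemma 10 with $\eta$ small.

*Part 2.* Let $q=\theta^{1/(k-1)}=\theta^{\epsilon/(1-\epsilon)}$, $x_t=q^{t-1}$, and $V=\{x_1,\dots,x_k\}$. Then $X_t=1+qX_{t-1}$, so $X_{t-1}/X_t<1/q$. Apply Lemma 10 with $\eta$ small.

*Part 3.* Here $O_j=v_j$ and $L_j=0$, so $\alpha^*=1/H$. Put $\beta=1/H-\epsilon=(1-\epsilon H)\alpha^*>0$. The hypothesis says that $v_j/H\le\beta v_{j+1}$ for all $j<m$. Suppose that an algorithm has ratio greater than $\beta+2\eta$, where $\eta\le\epsilon$ and $1/\eta$ is an integer.

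We release the classes in increasing order, maintaining that the algorithm's profit is at most $(\beta+2\eta)v_j$ when class $j$ begins. First release class-$j$ items of size $\eta$ while the profit is below $(\beta+\eta)v_j$. This ends within $1/\eta$ items, since by then $\mathrm{OPT}=v_j$. The profit is now between $(\beta+\eta)v_j$ and $(\beta+2\eta)v_j$.

Next release class-$j$ items of size $\epsilon$ until one is accepted. For the same reason, this happens within $1/\epsilon$ items. The profit $A_j$ then satisfies
$$(1/H+\eta)v_j\le A_j\le(1/H+2\eta)v_j.$$
For $j<m$, the right side is at most $(\beta+2\eta)v_{j+1}$, so we can continue. At the end, (1) shows that the accepted size is at least $1+\eta H$, a contradiction. $\square$

### 3.2 Need for a Size Bound

QUOTA uses $\epsilon$ to decide how much room to leave. An algorithm that aims at the full ratio $\alpha^*$ on arbitrarily small items has no room to spare, and a single larger item of high value can exploit this.

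**Theorem 12.** *Let $\theta\ge4$ and $0<\epsilon\le1$. There is a prediction on $V=\{1,2,\theta\}$ with the following property. Fix any randomized algorithm, and let $c(\eta)$ be its ratio on the instances that respect the prediction and have sizes at most $\eta$. If $c(\eta)\to\alpha^*$ as $\eta\to0$, then*
$$c(\epsilon)\le\alpha^*-\tfrac1{35}\min\{1,\theta\epsilon\}.$$

The proof is in Appendix A, and Section 5 gives the matching algorithm.

## 4 Randomized Rounding

Consider the fractional version of QUOTA. On an item of class $i$, it takes the largest fraction in $[0,1]$ that keeps $A_j\le Q_j$ for all $j\ge i$. It is feasible by (1) and (3), and it is $\alpha^*$-competitive by Claim 4 with $c=1$. The second part of Theorem 1 therefore follows from the next lemma and linearity of expectation.

**Lemma 13.** *Let $c=\max\{1-\epsilon,\frac12\}$. Suppose that sizes $s_t\in(0,\epsilon]$ and fractions $z_t\in[0,1]$ arrive online, with $\sum_ts_tz_t\le1$. There is a polynomial-time online rule that accepts item $t$ with probability exactly $cz_t$ and never exceeds the capacity.*

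*Proof.* Draw a seed uniformly from $[0,1)$. For each item $t$ we construct, without looking at the seed, a set $B_t$ of measure $cz_t$. We accept the item when the seed lies in $B_t$.

We say that a point $\omega$ *holds* item $t$ if $\omega\in B_t$. Its *load* $\lambda(\omega)$ is the total size of the items it holds. At all times $\int\lambda\le c$. It suffices to ensure that $B_t\subseteq[0,1)$ and $\lambda\le1$.

*Case 1: $c=1-\epsilon$.* Let $B_t$ be a least-loaded part of $[0,1)$ of the required measure. The difference $\lambda(\omega)-\lambda(\omega')$ increases only when $\omega\in B_t$ and $\omega'\notin B_t$. In that event it was at most $0$ and becomes at most $\epsilon$. So any two loads always differ by at most $\epsilon$, and
$$\max\lambda\le\textstyle\int\lambda+\epsilon\le1.$$

*Case 2: $c=1/2$.* Work on $[0,\infty)$, and let $B_t$ be the leftmost part of $\{\omega:\lambda(\omega)+s_t\le1\}$ of the required measure. Loads never exceed 1. Points of load zero are always eligible, so the points of positive final load form an interval $[0,T)$. We must show that $T\le1$.

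From now on $\lambda$ denotes the final load. We use the following property.

($*$) If $\omega<\omega'$ and $\lambda(\omega)+\lambda(\omega')\le1$, then $\omega$ holds every item that $\omega'$ holds.

Indeed, each such item fitted at $\omega$ when it arrived, and $\omega$ had priority over $\omega'$.

Suppose that $T>1$. Let $\mu>0$ be the minimum load on $[0,T)$, attained at $\omega^*$. If $\mu\ge1/2$, then $\int\lambda>1/2$, which is impossible. So $\mu<1/2$.

Fix an item $t$ held by $\omega^*$. We claim that every $\omega\in[0,T)$ with $\lambda(\omega)\le1-\mu$ holds $t$. For $\omega<\omega^*$, this is ($*$). For $\omega>\omega^*$, property ($*$) says that the items of $\omega$ are among those of $\omega^*$, and $\lambda(\omega)\ge\mu$ forces the two sets to be equal.

These points therefore have measure $b\le cz_t\le1/2$. Hence
$$\textstyle\int\lambda\ \ge\ b\mu+(T-b)(1-\mu)\ =\ T(1-\mu)-b(1-2\mu)\ >\ \frac12,$$
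a contradiction.

In both cases we store $\lambda$ as a step function on half-open intervals. Each item splits at most one interval, so there are at most $n+1$ intervals after $n$ items. $\square$

The factor cannot be improved by more than $\epsilon^2$, and for $\epsilon>1/2$ it cannot be improved at all.

**Theorem 14.** *Let $n=\lfloor1/\epsilon\rfloor+1$. For every $\delta>0$ there are a set $V$ and a prediction with $\alpha^*\ge1-\delta$ on which every randomized algorithm for sizes at most $\epsilon$ has ratio at most*
$$1-\frac1n+\delta\ \le\ \frac1{1+\epsilon}+\delta.$$

*Proof.* Choose $\eta\in(0,\delta]$ with $(1+\eta)/n\le\epsilon$, and let $q=1+1/\delta$. Release $n$ items of size $(1+\eta)/n$ and values $1,q,\dots,q^{n-1}$, in this order. Set $\ell_j=0$ and $u_j=(1+\eta)/n$. Then (6) gives $\alpha^*\ge1-\delta$.

At most $n-1$ of the items fit, so some item is accepted with probability at most $1-1/n$. Stop after that item, and let $p$ be its profit. The earlier items have total profit at most $p/(q-1)=\delta p$, while $\mathrm{OPT}\ge p$. $\square$

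## 5 Knapsack without a Size Bound

When no size bound is given, we lower the quotas as larger items appear.

### 5.1 Algorithm

Use the quotas of Step 2. Let $\bar s$ be the largest size seen so far, including the current item. Call an arriving item of class $i$ *wanted* if
$$A_j<(1-\theta\bar s)\,Q_j\qquad\text{for all }j\ge i.$$
Accept the item if it is wanted and fits in the remaining capacity.

### 5.2 Analysis

*Proof of Theorem 2.* Write $\epsilon=s_{\max}$. We may assume that $2\theta\epsilon<1$. If every wanted item fits, then Claim 4 applies with $c=1-\theta\epsilon$, and we are done. So suppose that some wanted item does not fit. The accepted size then exceeds $1-\epsilon$.

Fix $j<m$, and take $\bar s$ at the time of the last acceptance from classes $1,\dots,j$. Since $v_j\le\theta$ and $\bar s\le\epsilon$, the final profit satisfies
$$A_j\le(1-\theta\bar s)Q_j+\bar sv_j\le Q_j+\epsilon v_j(1-Q_j)^+ .$$
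The last bound also holds if nothing is accepted from these classes.

By (3), $1=\sum_iw_iQ_i\le Q_j+Q_m/v_{j+1}$. Hence $v_j(1-Q_j)^+\le Q_m$, and so $A_j\le Q_j+\epsilon Q_m$ for every $j<m$. Now (1) gives
$$1-\epsilon<\sum_jw_jA_j\le1+\epsilon Q_m+\frac{A_m-Q_m}{\theta}.$$
By (3) again, $Q_m\ge1$ and $Q_m\ge\alpha^*O_m\ge\alpha^*\cdot\mathrm{OPT}$. Therefore
$$A_m>Q_m-\theta\epsilon(1+Q_m)\ge(1-2\theta\epsilon)Q_m\ge(1-2\theta\epsilon)\,\alpha^*\cdot\mathrm{OPT}.\qquad\square$$

## 6 Conclusions

We determined the worst-case cost of indivisible items in online knapsack with frequency predictions. With a known size bound, it is $\epsilon H$ to first order for deterministic algorithms and $\epsilon$ for randomized ones. Without one, it is of order $\min\{1,\theta\epsilon\}$.

Two questions remain. Our lower bounds use particular predictions, so the exact optimum for each individual prediction at a fixed $\epsilon$ is still open. Also, for $\epsilon\le1/2$, the best randomized factor is only known to lie between $1-\epsilon$ and $1-1/(\lfloor1/\epsilon\rfloor+1)$.

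## Supplementary Material

## A Missing Proofs

*Proof of Lemma 3.* Replace any infinite $u_j$ by $\ell_j+1$, which changes no $O_i$. Using items of size at most $\eta<\epsilon$, first release total size $\ell_j$ of every class $j$. Then, in stages $j=1,\dots,m$, release a further $u_j-\ell_j$ of class $j$. The prefix ending with stage $j$ respects $P$ and has optimum at least $(1-\eta)O_j$.

Consider an algorithm with ratio $\beta$, and let $A_j$ be its expected profit from classes $1,\dots,j$ on the whole sequence. All items of these classes arrive by the end of stage $j$. By then, the higher classes have offered profit exactly $L_j$. Thus
$$A_j\ge\big(\beta(1-\eta)O_j-L_j\big)^+.$$
Since $\sum_jw_jA_j\le1$ by (1), definition (2) gives $\beta(1-\eta)\le\alpha^*$. Let $\eta\to0$. $\square$

*Proof of Theorem 12.* Put $d=\frac14\min\{1,\theta\epsilon\}$ and $h=d/\theta$, so that $2h\le\epsilon$ and $h\le1/16$. The prediction is $\ell=(0,0,h)$, $u=(1,1,2h)$. Then
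$$O_1=1-h+d,\qquad O_2=2-2h+d,\qquad O_3=2-4h+2d.$$
Also $L_1=L_2=d$, $L_3=0$, and $w=(\frac12,\frac12-\frac1\theta,\frac1\theta)$. The solution of $\sum_jw_j(\alpha O_j-L_j)=1$ is
$$\alpha=\frac{1+d-h}{3/2+d-h/2-2h/\theta}.$$
The denominator lies between $3/2+d-h$ and $7/4$, and $0\le d-h\le1/4$. So $4/7\le\alpha\le5/7$. All three terms $\alpha O_j-L_j$ are then positive. Hence $\alpha^*=\alpha$ and $Q_j=\alpha^*O_j-L_j$.

Using items of size at most $\eta$, release total size 1 of class 1 and then total size 1 of class 2. Let $y_1$ and $y_2$ be the algorithm's expected total profits after the first and second blocks. Let $R$ be the random capacity left after both, and put $y_3=y_2+\theta\,\mathbb E R$. By (1), applied with the remaining capacity filled at value $\theta$,
$$\sum_jw_jy_j=1=\sum_jw_jQ_j.\tag{7}$$

Consider three ways to finish with class-3 items of size at most $\eta$: total size $h$ after the first block, total size $h$ after both blocks, or total size $2h$ after both blocks. Each respects the prediction. Since $c(\eta)\to\alpha^*$, they give respectively, as $\eta\to0$,
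$$y_1\ge Q_1-o(1),\qquad y_2\ge Q_2+\theta\,\mathbb E(h-R)^+-o(1),\qquad y_3\ge Q_3-o(1).$$
All weights in (7) are positive. Therefore $y_j=Q_j+o(1)$ for each $j$, and $\mathbb E(h-R)^+=o(1)$. In particular,
$$\theta\,\mathbb ER=Q_3-Q_2+o(1)=d+\alpha^*(d-2h)+o(1)\le(1+\alpha^*)d+o(1).$$

Now finish instead, after both blocks, with one class-3 item of size $2h$. This instance respects the prediction and has optimum $O_3-o(1)$. The last item can be accepted only if $R\ge2h$. Since $h\cdot\mathbf 1[R\ge2h]\le R-h+(h-R)^+$, we have
$$d\cdot\Pr[R\ge2h]\le\theta\,\mathbb ER-d+o(1).$$
The expected profit is therefore at most
$$y_2+2d\cdot\Pr[R\ge2h]\ \le\ y_3+\theta\,\mathbb ER-2d+o(1)\ \le\ \alpha^*O_3-(1-\alpha^*)d+o(1).$$
Let $\eta\to0$. Using $1-\alpha^*\ge2/7$ and $O_3\le5/2$, we obtain
$$c(\epsilon)\le\alpha^*-\frac{4d}{35}=\alpha^*-\frac{\min\{1,\theta\epsilon\}}{35}.\qquad\square$$
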